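# On Polynomial Sized MDP Policies: A Proof with Horizon Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov Decision Process (MDP) with exponentially many states can often be described by small circuits. Liberatore (2004) proved that its optimal policies need not have a small description, unless NP ⊆ P/poly and the polynomial hierarchy collapses. In this paper, the theorem is derived from a single formula for the expected reward of an MDP with two actions and horizon two. Neither NP-completeness nor the theory of compilability is needed. A second short argument, with a longer horizon, strengthens the conclusion to PSPACE ⊆ P/poly and PSPACE $=\Sigma_2^p$ without using interactive proofs.

## 1. Introduction

Markov Decision Processes model an agent whose actions have random outcomes. Solving one means finding a policy, that is, a rule that selects each action from what the agent has seen so far. When the states are the assignments to a set of Boolean variables, neither the process nor the policy can be stored as a table. The process is then given by circuits, and it is natural to ask whether some optimal policy can be stored in a comparable amount of space.

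The main theorem of Liberatore (2004, Theorem 3 and Corollary 1) gives a negative answer: if a data structure of polynomial size always yields the optimal actions in polynomial time, then NP ⊆ P/poly. The original proof builds an MDP that generates a set of clauses one literal at a time, and determines which sequences of actions are rewarded. It then shows that the resulting reduction is monotonic, and applies two theorems on compilability classes.

The proof given here (Section 4) uses a single bet. The process draws an instance $x$ of a problem in NP. The agent may bet that a random string will be a witness for $x$, at odds that make the bet profitable as soon as one witness exists. An optimal policy bets exactly on the positive instances, so a small representation of it is a small circuit for the problem. This proves the whole theorem, for arbitrary data structures and for both stationary and history-dependent policies. It also shows that the theorem already holds at horizon two.

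Section 5 is not needed for this result. There, the agent states the answer to a problem in PSPACE and defends it against coin tosses. This gives the other size theorem of Liberatore (2004, Theorem 7) with a stronger conclusion. Earlier proofs, and the ideas taken from them, are discussed in Section 6.

## 2. Markov Decision Processes

The model is that of Liberatore (2004).

**Definition 1** *A succinct MDP is a tuple $\mathcal M=\langle\mathcal V,s_0,\mathcal A,t,r\rangle$. Its states are the assignments to the Boolean variables $\mathcal V$, the initial one being $s_0$, and $\mathcal A$ is a list of actions. The circuit $t$ outputs the probability $t(s,s',a)$ that action $a$ leads from $s$ to $s'$. The circuit $r$ outputs the integer reward $r(s)$ of state $s$.*

Probabilities are written as binary fractions, and $\|\mathcal M\|$ is the length of the description of $\mathcal M$. The process runs for $T$ steps, where the horizon $T$ is given in unary. A history is the sequence of states visited so far, starting from $s_0$.

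A history-dependent policy maps histories to actions, while a stationary policy looks only at the current state. The expected reward of a policy is the expectation of $r(s_0)+\dots+r(s_T)$. A policy is optimal if no policy of the same kind has a larger expected reward. Unless a kind is specified, every statement below holds for either kind.

**Definition 2** *Optimal policies are compact if there are a polynomial $p$ and a polynomial-time algorithm $A$ with the following property. For every succinct MDP $\mathcal M$ and horizon $T$, there is a string $D$ of length at most $p(\|\mathcal M\|+T)$ such that $A(D,\cdot)$ is an optimal policy.*

The string $D$ is an arbitrary data structure. It may contain a copy of $\mathcal M$ and $T$, and no bound is placed on the time needed to find it. Policies given by circuits of polynomial size are the special case in which $D$ is the circuit and $A$ evaluates it.

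## 3. Complexity and Circuits

A language $L$ is identified with its characteristic function. It is in NP if there are a polynomial $m$ and a polynomial-time predicate $V$, with values in $\{0,1\}$, such that for every $x$ of length $n$:

$$L(x)=1 \quad\text{iff}\quad V(x,y)=1 \text{ for some } y\in\{0,1\}^{m(n)}.$$

Such a $y$ is a witness for $x$. A language is in P/poly if it can be decided in polynomial time with the help of an advice string of polynomial length that depends only on $n$.

Two standard facts are used. First, a polynomial-time function has circuits of polynomial size. Second, NP ⊆ P/poly implies $\Sigma_2^p=\Pi_2^p=\mathrm{PH}$ (Karp & Lipton, 1980). As in the original proof, the latter serves only to turn the conclusion into a collapse of the hierarchy.

## 4. Super-polynomial Policies at Horizon Two

Let $L$ be in NP, with predicate $V$. Fix a length $n$ and write $m=m(n)$. The MDP $\mathcal M_n$ has the following components.

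**States:** the tuples $(c,x,b,y)$, where $c$ and $b$ are bits, $x\in\{0,1\}^n$, and $y\in\{0,1\}^m$. The state $(1,x,0,0^m)$ is denoted by $s_x$.

**Initial state:** all variables are $0$.

**Actions:** $0$ (pass) and $1$ (bet).

**Transition function:** if $c=0$, either action leads to $s_{x'}$ for a uniformly random $x'$. If $c=1$, action $a$ leads to $(1,x,a,y')$ for a uniformly random $y'$.

**Reward function:** $r(c,x,b,y)=b\cdot\big(2^{m+1}V(x,y)-1\big)$.

Both functions are computable in time polynomial in $n$. Therefore, $\|\mathcal M_n\|$ is polynomial in $n$.

**Theorem 1** *A policy for $\mathcal M_n$ with horizon $2$ is optimal if and only if it executes the action $L(x)$ in $s_x$, for every $x\in\{0,1\}^n$.*

*Proof.* Let $b_x$ be the action the policy executes after the history $s_0,s_x$, and let $w_x$ be the number of witnesses for $x$. The states $s_0$ and $s_x$ have reward $0$, so the expected reward is

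$$2^{-n}\sum_x b_x\Big(2^{m+1}\cdot\frac{w_x}{2^m}-1\Big)\;=\;2^{-n}\sum_x b_x\,(2w_x-1).$$

The coefficient $2w_x-1$ is positive if $L(x)=1$ and negative if $L(x)=0$. The bits $b_x$ can be chosen independently of each other, even by a stationary policy. The sum is therefore maximal exactly when $b_x=L(x)$ for all $x$. □

The main theorem follows by using the policy as advice.

**Theorem 2** *If optimal policies (stationary or history dependent) are compact, then* NP ⊆ P/poly*. It is enough that they are compact for the MDPs with two actions and horizon $2$.*

*Proof.* Let $L$ be in NP, and let $D_n$ be the string that Definition 2 provides for $\mathcal M_n$ and horizon $2$. It depends only on $n$ and has length polynomial in $n$. Given $x$ of length $n$, run $A$ on $D_n$ and the state $s_x$ (or the history $s_0,s_x$). This takes polynomial time, and by Theorem 1 the result is $L(x)$. □

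Circuits are a special case of Definition 2, so the theorem of Karp and Lipton gives the following corollary.

**Corollary 1** *If every succinct MDP $\mathcal M$ with horizon $T$ has an optimal policy (stationary or history dependent) computed by a circuit of size polynomial in $\|\mathcal M\|+T$, then* NP ⊆ P/poly *and $\Sigma_2^p=\Pi_2^p=\mathrm{PH}$.*

The horizon in Theorem 2 cannot be lowered. With horizon one, only the action in $s_0$ matters, and a constant policy is optimal. The negative reward is inessential, since adding $1$ to the reward of every state does not change which policies are optimal.

## 5. Longer Horizons and Polynomial Space

With a polynomial horizon, NP can be replaced by PSPACE. The only further fact needed is the description of PSPACE by quantifiers (Stockmeyer & Meyer, 1973; Chandra, Kozen, & Stockmeyer, 1981). For every $L$ in PSPACE, there are a polynomial $m$ and a polynomial-time predicate $V$ such that, for $x$ of length $n$ and $m=m(n)$,

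$$L(x)\;=\;\exists y_1\,\forall y_2\,\exists y_3\cdots Q y_m\;\;V(x,y_1\dots y_m),\tag{1}$$

where the $y_i$ are bits and the quantifiers alternate.

In the MDP $\mathcal G_n$, the agent is shown a random $x$ and claims that (1) has value $b$. It then chooses the existential variables if it has claimed $1$, and the universal ones if it has claimed $0$. The remaining variables are set by coins. The horizon is $T=n+1+m$.

**States:** the bit strings $u$ of length at most $T$, encoded on $T+1$ variables as $0^{T-|u|}1u$. The all-zero assignment is a sink. A string of length $T$ is called complete, and is read as $x\,b\,y_1\dots y_m$.

**Initial state:** the empty string.

**Actions:** $0$ and $1$.

**Transition function:** each step appends one bit to an incomplete string. The bit $b$ and the bits $y_i$ with $i\equiv b \pmod 2$ are *controlled*: they equal the action executed. All other bits are fair coins. Complete strings and the sink lead to the sink.

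**Reward function:** a complete string $x\,b\,y$ has reward $1$ if $V(x,y)=b$. All other states have reward $0$.

Again, $\|\mathcal G_n\|$ is polynomial in $n$. The only history that leads to a string is the sequence of its prefixes. Every run has total reward $1$ or $0$, and is accordingly said to win or to lose.

**Theorem 3** *In $\mathcal G_n$, every policy loses with positive probability from a state $xb$ with $b\ne L(x)$. Every optimal policy wins with probability $1$, and executes $L(x)$ in each state $x\in\{0,1\}^n$.*

*Proof.* Call $x\,b\,y_1\dots y_i$ *good* if the formula obtained from (1) by fixing $y_1,\dots,y_i$ has value $b$. Thus $xb$ is good if and only if $b=L(x)$, and a complete string is good if and only if it has reward $1$. For an incomplete string extending $xb$, the meaning of the quantifiers gives two rules:

1. if the next bit is controlled, the string is good if and only if at least one of its two successors is;
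2. if the next bit is a coin, the string is good if and only if both of its successors are.

From a string that is not good, no action leads to a good one, and each coin has an outcome that does not either. This proves the first statement.

From a good string, the agent can keep the string good whatever the coins do. The stationary policy that claims $L(x)$ and then does so wins with probability $1$, and hence so does every optimal policy. Each $x$ is reached with positive probability, so by the first statement such a policy executes $L(x)$ in $x$. □

**Theorem 4** *If optimal policies (stationary or history dependent) are compact, then* PSPACE ⊆ P/poly *and* $\mathrm{PSPACE}=\Sigma_2^p\subseteq\mathrm{NP}^{\mathrm{PP}}$*. It is enough that they are compact for the MDPs with two actions, rewards in $\{0,1\}$, and probabilities in $\{0,\frac12,1\}$.*

*Proof.* Let $L$ be in PSPACE. Let $D_n$ represent an optimal policy of $\mathcal G_n$, and let the polynomial $q(n)$ bound its length. By Theorem 3, running $A$ on $D_n$ and the state $x$ (or its history) returns $L(x)$. Therefore, $L$ is in P/poly.

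If outputs of $A$ other than $1$ are read as $0$, every string $D$ defines a policy. Consider the following condition on $x$:

> there is a string $D$ of length at most $q(n)$ such that, for all outcomes of the coins, the policy $A(D,\cdot)$ wins from the state $x1$.

By Theorem 3, it holds with $D=D_n$ if $L(x)=1$, and it fails if $L(x)=0$. A run is simulated in polynomial time from $x$, $D$, and the coins, so $L$ is in $\Sigma_2^p$. The inclusions $\Sigma_2^p\subseteq\mathrm{PSPACE}$ and $\Sigma_2^p\subseteq\mathrm{NP}^{\mathrm{PP}}$ hold unconditionally, the latter because NP ⊆ PP. □

For history-dependent policies, no stronger conclusion is possible. The converse below is the non-uniform version of an observation by Liberatore (2004, Theorem 10).

**Corollary 2** *Optimal history-dependent policies are compact if and only if* PSPACE ⊆ P/poly.

*Proof.* One direction is Theorem 4. For the other, the best expected reward from $s$ with $i$ steps left satisfies $E(s,0)=r(s)$ and

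$$E(s,i)=r(s)+\max_a\sum_{s'}t(s,s',a)\,E(s',i-1).$$

Always executing the first maximizing action is an optimal policy. The recursion has depth at most $T$, and its values have polynomially many binary digits. A depth-first evaluation therefore computes this action from $\mathcal M$, $T$, and the history in polynomial space. If PSPACE ⊆ P/poly, each bit of the action is computed by a circuit of polynomial size. These circuits, with $\mathcal M$ and $T$ fixed, form the string $D$. □

## 6. Conclusions

A single decision is enough to rule out small optimal policies, unless NP ⊆ P/poly. With polynomially many decisions, the existence of small optimal history-dependent policies is equivalent to PSPACE ⊆ P/poly.

Let us compare these proofs with the earlier ones. Two ideas of Section 4 are due to Liberatore (2004): the MDP draws the instance itself, and an exponential reward compensates for the small probability of drawing a witness. Here each drawing takes one transition, and the verifier is placed directly in the reward circuit. There is then no encoding of clauses and no sequence of actions to analyze, and the expected reward is a linear function of the policy's decisions. Using the policy as advice replaces the compilability classes and the monotonic reductions.

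This last step is standard. Lang and Zanuttini (2013, Proposition 1) apply it to plans that read and solve a 3CNF formula, and Jonsson and Bäckström (1996) had already shown that small and fast universal plans would collapse the polynomial hierarchy. Feng and Zhong (2023) prove that the optimal policies of a family of deterministic MDPs are NP-hard to compute. Their agent either gives up for an intermediate reward, which corresponds to passing in Section 4, or writes an assignment bit by bit. Their horizon grows with the instance, and each formula has its own initial state.

The conclusion PSPACE ⊆ P/poly is due to Allender, Arora, Kearns, Moore, and Russell (2002), whose proof goes through Arthur–Merlin games for PSPACE. Their result also covers approximately optimal policies, which are not part of Liberatore's theorem and are not treated here. For exact optimality, Section 5 shows that interactive proofs can be avoided. A true claim never loses, so it is enough to refute a false one with any positive probability.

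The ingredients of Section 5 are classical. Coins play the role of an opponent in the games against nature of Papadimitriou (1985), and exchanging the players is the usual game interpretation of negation. Papadimitriou and Tsitsiklis (1987) obtained $\mathrm{PSPACE}=\Sigma_2^p$ from small policies for explicitly represented partially observable MDPs, by guessing a policy and checking it. Liberatore (2005) used the same argument for the models of quantified Boolean formulae.
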